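# Distributed Detection over Nonlinear Adaptive Networks: Exact Asymptotics and the Two Roles of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady-state error probabilities of agents that run a diffusion stochastic-gradient algorithm with constant step-size $\mu$ and decide by thresholding a smooth function of their vector iterates. Matta, Braca, Marano and Sayed obtained exact asymptotics, as $\mu\to0$, for a scalar linear recursion with non-lattice data. We treat nonlinear recursions. We assume smooth bounded updates that keep the iterates in a compact set, nondegenerate noise, and a mean dynamics with a single, exponentially stable equilibrium that attracts this set. The data are i.i.d. over time, but may be lattice, heterogeneous and spatially dependent.

At every noncritical threshold with a finite positive error exponent, the error probability of each agent is within a constant factor of that of the centralized recursion. Along subsequences, this factor converges to an average of an explicit quantity over the most likely error paths, which need not be unique or nondegenerate. The same holds for the probability that any given group of agents errs together. For almost every linear test we obtain full convergence and the complete prefactor.

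Connectivity enters through a local term, which orders the agents, and through a path term, which is common to all of them. The path term vanishes for i.i.d. agents with doubly-stochastic weights. For heterogeneous agents it can make every agent more reliable than the centralized recursion by an arbitrarily large factor.

## I. Introduction and Motivation

The agents of an adaptive network update an estimate from streaming data and average it with the estimates of their neighbors. A constant step-size $\mu$ keeps them responsive to change, at the cost of persistent fluctuations. When the estimates are used for decisions, errors come from the rare fluctuations that cross a threshold. Their probability is exponentially small in $1/\mu$, and a mean-square analysis does not determine it.

Matta, Braca, Marano and Sayed [1], [2] computed this probability for a diffusion detector. All agents share one error exponent, while the combination weights produce agent-dependent factors that can be large. The authors of [1] proposed this picture as the universal behavior of detection over adaptive networks.

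Their proof concerns one recursion, the exponentially weighted average of i.i.d. scalar statistics. Its steady state is a series of independent variables with an explicit moment generating function. Diffusion strategies, however, are mostly used to learn a vector parameter by stochastic-gradient steps, often with different data at different agents. In that setting the network is known to match the centralized recursion in mean-square error to first order [3]. We ask the corresponding question for decisions: *by what factor does the network change the error probability?*

The method of [1] does not apply, because the steady state is no longer a sum of independent terms. There is also a structural difficulty. In a nonlinear system the most likely way to commit an error may be non-unique or degenerate, so that even the power of $\mu$ in front of the exponential is unknown. We show that the effect of the network can be determined without knowing it.

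### A. Related Work

Exact asymptotics for sums of independent variables originate with Bahadur and Ranga Rao [4]. After [1], error exponents were studied for adaptive social learning [5] and for random topologies [6]. For non-adaptive social learning, Huang and Wang [7] bounded the constant loss due to decentralization, and Scala et al. [8] evaluated it for Gaussian data. Carpentiero et al. [9] found the smallest loss attainable by any decentralized rule. All these analyses rest on decision statistics that are linear in independent local statistics.

For nonlinear single-agent recursions with constant step-size, Azizian et al. [10], [11] obtained estimates on the logarithmic scale. Gaussian approximations with tail bounds appear in [12], and exact tails under infinite-variance noise in [13].

The Hamiltonian description of rare paths is due to Freidlin and Wentzell [14]. For small-noise stochastic differential equations, prefactors of the stationary density were studied rigorously by Mikami [15]. Bouchet and Reygner [16] expressed them formally as integrals along optimal paths; see [17] for a recent rigorous result on transition times. The centralized prefactor in our Theorem 2 is a discrete-time, non-Gaussian counterpart of those formulas.

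Our proofs borrow several ideas. Theorem 1 combines the viewpoint of Gibbs conditioning [18] with an argument in the spirit of Choquet and Deny [19]. The smoothing estimate for Theorem 2 is inspired by the use of reversible resampling in [20]. Theorem 3 uses Sard's theorem and Jacobi's conjugate-point argument [21].

### B. Summary of Main Result

Let $P_k$ and $P_{\rm c}$ be the steady-state error probabilities of agent $k$ and of the centralized recursion. Assume the smoothness, boundedness, stability and nondegeneracy conditions of Section II, and a finite error exponent $\Phi$. If the most likely error path is unique, then

$$
\boxed{\;\lim_{\mu\to0}\frac{P_k}{P_{\rm c}}=e^{\mathcal G+\mathcal L_k}\;}\tag{1}
$$

If it is not unique, every limit point of the ratio is an average of the right-hand side over the most likely paths.

The *local term* $\mathcal L_k$ comes from the latest data, which the network has not yet averaged. It generalizes the agent-dependent correction of [1]. The *path term* $\mathcal G$ has no counterpart in [1]. During an excursion toward the threshold, the agents evaluate their gradients at points that differ by $O(\mu)$. Over $O(1/\mu)$ steps, these differences displace the whole network by $O(\mu)$, which changes the error probability by a constant factor.

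Theorem 1 proves (1) and its version for joint errors. Theorem 2 adds the exact asymptotics of $P_{\rm c}$ under a regularity condition. Theorem 3 shows that this condition holds for almost every linear test with finite exponent.

**Notation.** A dot between vectors is the Euclidean inner product, and $D$ is the Jacobian in $w$. The relation $\sim$ means that the ratio tends to one as $\mu\to0$. The positive constants $c,C$ do not depend on $\mu$ and may change between occurrences.

## II. Problem Formulation

### A. Diffusion Strategy

There are $S$ agents with states $w_{k,n}\in\mathbb R^d$. The data collected by the entire network at time $n$ are denoted by $\xi_n$, and are i.i.d. over time with law $\pi$. The agents run the Adapt-Then-Combine strategy

$$
w_{k,n+1}=\sum_{\ell=1}^S a_{k\ell}\,\big[w_{\ell,n}+\mu\, g_\ell(w_{\ell,n},\xi_n)\big].\tag{2}
$$

Typically $g_\ell$ is a negative stochastic gradient. The detector of [1] has $d=1$ and $g_\ell=x_\ell-w$.

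The matrix $A=[a_{k\ell}]$ is right-stochastic and primitive, with Perron row vector $p$. Writing $A^i=[b_{k\ell}(i)]$, we have $|b_{k\ell}(i)-p_\ell|\le C\rho^i$ for some $\rho<1$. The benchmark is the *centralized recursion*, obtained for $A=\mathbb 1p$:

$$
w_{n+1}=w_n+\mu\,g(w_n,\xi_n),\qquad g\triangleq\sum_\ell p_\ell g_\ell,\qquad \bar g(w)\triangleq\mathbb E\,g(w,\xi).\tag{3}
$$

We make three assumptions.

* **A1 (Smooth, bounded updates).** Each $g_\ell(\cdot,\xi)$ is smooth on $\mathbb R^d$. It and each of its derivatives are bounded on compact sets, uniformly in $\xi$. There are a compact convex set $\mathcal K$ and $\mu_0>0$ such that $w+\mu_0g_\ell(w,\xi)\in\mathcal K$ for all $w\in\mathcal K$, $\ell$ and $\xi$.
* **A2 (Stability).** Every solution of $\dot w=\bar g(w)$ started in $\mathcal K$ converges to the same point $w^\circ$, and all eigenvalues of $D\bar g(w^\circ)$ have negative real part.
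* **A3 (Nondegenerate noise).** The covariance of $g(w,\xi)$ is positive definite for every $w\in\mathcal K$.

Assumptions A1 and A2 hold, for example, for $\ell_2$-regularized logistic regression and for leaky LMS, both with bounded data. They also hold for the Laplace example of [1]. Neither convexity nor a gradient structure is required, and $\pi$ may be supported on a finite data set.

### B. Steady-State Distribution

For $\mu\le\mu_0$, recursions (2) and (3) are Feller chains on the compact sets $\mathcal K^S$ and $\mathcal K$. They therefore have invariant laws. A *steady state* is any such law, and the results hold for every choice.

### C. The Inference Problem

Agent $k$ decides for $\mathcal H_1$ when $h(w_{k,n})>\gamma$, where $h$ is smooth. We let $\pi$ be the data law under $\mathcal H_0$ and make one further assumption.

* **A4 (Noncritical threshold).** We have $\gamma>h(w^\circ)$, and $\nabla h\ne0$ on $\{h=\gamma\}\cap\mathcal K$.

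For a nonempty set $\mathcal T$ of agents, the steady-state error probabilities are

$$
P_{\mathcal T}\triangleq\mathbb P[h(w_{k,0})>\gamma\ \text{for all }k\in\mathcal T],\qquad P_k\triangleq P_{\{k\}},\qquad P_{\rm c}\triangleq\mathbb P[h(w_0)>\gamma].
$$

Type-II errors are handled by using the law under $\mathcal H_1$ and changing the signs of $h$ and $\gamma$. The proofs do not distinguish $>$ from $\ge$.

## III. Main Theorems

We first introduce the quantities that appear in the statements.

* *Logarithmic moment generating function.* Let
$$
H(w,\lambda)\triangleq\ln\mathbb E\,e^{\lambda\cdot g(w,\xi)},\qquad \pi_{w,\lambda}(d\xi)\triangleq e^{\lambda\cdot g(w,\xi)-H(w,\lambda)}\pi(d\xi).
$$
Subscripts on $H$ denote derivatives, with $H_{\lambda w}=DH_\lambda=H_{w\lambda}^{\mathsf T}$.

* *Error paths.* An error path is a solution $(z_t,\lambda_t)\in\mathcal K\times\mathbb R^d$, $t\le0$, of
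$$
\dot z=H_\lambda(z,\lambda),\qquad\dot\lambda=-H_w(z,\lambda),\tag{4}
$$
that tends to $(w^\circ,0)$ as $t\to-\infty$ and satisfies
$$
h(z_0)=\gamma,\qquad\lambda_0=\theta\,\nabla h(z_0)\quad\text{for some }\theta>0.
$$
The equilibrium $(w^\circ,0)$ of (4) is hyperbolic, so the convergence is exponential. Since $H$ is conserved, $H(z_t,\lambda_t)=0$. We write $\mathbb E_t$ for expectation under $\pi_{z_t,\lambda_t}$.

* *Error exponent.* The cost of an error path is $\int_{-\infty}^0\lambda_t\cdot\dot z_t\,dt$. Let $\Phi$ be the infimum of the costs, with $\Phi=\infty$ if there is no error path. Let $\mathcal M$ be the set of error paths of cost $\Phi$.

* *Path term.* With $Z\triangleq\sum_{i\ge1}(A^i-\mathbb 1p)$, each error path defines
$$
\mathcal G\triangleq\sum_{k,\ell}p_kZ_{k\ell}\int_{-\infty}^0\lambda_t^{\mathsf T}\,\mathbb E_t[Dg_k(z_t,\xi)]\;\mathbb E_t[g_\ell(z_t,\xi)]\,dt.\tag{5}
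$$

* *Local term.* Let $\tilde\xi_1,\tilde\xi_2,\dots$ be i.i.d. with law $\pi_{z_0,\lambda_0}$, and define the bounded variables
$$
U_k\triangleq\sum_{i\ge1}\sum_\ell\,[b_{k\ell}(i)-p_\ell]\;\lambda_0\cdot g_\ell(z_0,\tilde\xi_i).
$$
Because $H(z_0,\lambda_0)=0$,
$$
\mathcal L_k\triangleq\ln\mathbb E\,e^{U_k}=\sum_{i\ge1}\ln\mathbb E\exp\Big(\sum_\ell b_{k\ell}(i)\,\lambda_0\cdot g_\ell(z_0,\xi)\Big).\tag{6}
$$

**Theorem 1 (Exact effect of the network).** *Under A1–A4, $\mu\ln P_{\rm c}\to-\Phi$. If $\Phi<\infty$, then $\mathcal M$ is nonempty and the following hold.*

*i) For every nonempty $\mathcal T$, the ratio $P_{\mathcal T}/P_{\rm c}$ is bounded away from zero and infinity as $\mu\to0$.*

*ii) Every sequence $\mu\to0$ has a subsequence along which, for some probability measure $m$ on $\mathcal M$ and all $\mathcal T$,*

$$
\boxed{\;\frac{P_{\mathcal T}}{P_{\rm c}}\longrightarrow\int_{\mathcal M}e^{\mathcal G}\;\mathbb E\Big[\min_{k\in\mathcal T}e^{U_k}\Big]\,dm\;}\tag{7}
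$$

*The subsequence and $m$ are determined by the centralized recursion alone. If the integrand is constant on $\mathcal M$, and in particular if $\mathcal M$ has one element, no subsequence is needed.*

*Proof:* See Appendices A and B. ∎

To evaluate $P_{\rm c}$ itself we need second-order information. Let $\mathcal U$ be the $d$-dimensional unstable manifold of $(w^\circ,0)$ for (4). Its tangent space at the equilibrium is the graph of $\Sigma^{-1}$, where

$$
D\bar g(w^\circ)\,\Sigma+\Sigma\,D\bar g(w^\circ)^{\mathsf T}+H_{\lambda\lambda}(w^\circ,0)=0.\tag{8}
$$

As long as the tangent space at $(z_t,\lambda_t)$ remains the graph of a matrix $\Pi_t$, this matrix is symmetric and solves

$$
\dot\Pi+H_{ww}+H_{w\lambda}\Pi+\Pi H_{\lambda w}+\Pi H_{\lambda\lambda}\Pi=0,\qquad\Pi_{-\infty}=\Sigma^{-1}.\tag{9}
$$

We call the test *regular* if three conditions hold: $\mathcal M$ has one element; $\Pi_t$ exists for all $t\le0$; and $\Pi_0-\theta\nabla^2h(z_0)$ is positive definite on $\nabla h(z_0)^\perp$. Let $\Delta$ be the determinant of this restricted form, with $\Delta=1$ if $d=1$.

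**Theorem 2 (Exact asymptotics).** *Under A1–A4, a regular test satisfies*

$$
P_{\rm c}\sim\sqrt{\frac{\mu}{2\pi|\lambda_0|^2\Delta}}\;\mathcal C\,e^{-\Phi/\mu},\qquad P_k\sim e^{\mathcal G+\mathcal L_k}P_{\rm c},\tag{10}
$$

*where*

$$
\mathcal C\triangleq\frac1{\sqrt{\det\Sigma}}\exp\int_{-\infty}^0\Big[\tfrac12\dot\lambda_t\cdot\dot z_t-\operatorname{tr}H_{\lambda w}-\tfrac12\operatorname{tr}(H_{\lambda\lambda}\Pi_t)\Big]dt.
$$

*Proof:* See Appendix C. ∎

**Theorem 3 (Almost every linear test is regular).** *Assume A1–A3, and let $h(w)=v\cdot w$ with $|v|=1$. Outside a Lebesgue-null set of pairs $(v,\gamma)$, every test with $\gamma>v\cdot w^\circ$ and $\Phi<\infty$ is regular. If $d=1$, there are no exceptions.*

*Proof:* See Appendix D. ∎

**Remark I.** When $\mathcal M$ has one element, $P_k/P_j\to e^{\mathcal L_k-\mathcal L_j}$. The agents are then ordered as in a linear detector fed with the statistics $\lambda_0\cdot g_\ell(z_0,\xi)$. In this sense the ordering found in [1] is universal. The comparison with the centralized recursion needs the additional term $\mathcal G$.

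**Remark II.** By inclusion–exclusion, (7) determines the asymptotic probability of every pattern of errors, relative to $P_{\rm c}$. Consider any fusion rule that errs exactly when the set of erring agents belongs to a fixed family, which contains the full set and not the empty one. Majority voting is an example. By part *i)*, such a rule changes the error probability by a bounded factor only.

**Remark III.** No non-lattice condition is needed. The influence of a sample on the decision statistic decays continuously with its age and never vanishes. Old samples therefore supply arbitrarily small displacements, which rule out a lattice structure in the limit.

**Remark IV.** The results concern fixed $S$ and $d$. They do not cover mean dynamics with several attractors. They also exclude unbounded statistics, which [1] allows in the linear non-lattice case.

## IV. Illustrative Examples

### A. The Linear Detector with Lattice Data

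Let $g_\ell=x_\ell-w$ and $h(w)=w$, where the $x_\ell$ are i.i.d., bounded and nondegenerate, with logarithmic moment generating function $\psi$. As in [1], set

$$
\bar\psi(s)=\sum_\ell\psi(p_\ell s),\qquad\phi(s)=\int_0^s\frac{\bar\psi(\tau)}{\tau}\,d\tau.
$$

For $\mathbb E x<\gamma<\operatorname{ess\,sup}x$, the error path is $\lambda_t=\theta e^t$, $z_t=\phi'(\lambda_t)$, where $\phi'(\theta)=\gamma$. Since $Dg_k=-1$ and $pZ=0$, we have $\mathcal G=0$.

Moreover $\Pi_t=1/\phi''(\lambda_t)$, and (9) reads $\frac{d}{dt}\ln\Pi=2-H_{\lambda\lambda}\Pi$. Hence $\mathcal C=e^{\Phi/2}\sqrt{\Pi_0}$, and

$$
P_k\sim\sqrt{\frac{\mu}{2\pi\theta^2\phi''(\theta)}}\;e^{\Phi/2+\mathcal L_k}\,e^{-\Phi/\mu}.
$$

Dominated convergence and the trapezoidal rule give

$$
\sum_{i\ge1}\sum_\ell\psi\big((1-\mu)^{i-1}b_{k\ell}(i)\theta\big)-\frac{\phi(\theta)}\mu\longrightarrow\mathcal L_k+\frac{\bar\psi(\theta)-\phi(\theta)}2=\mathcal L_k+\frac\Phi2.
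$$

The left-hand side is the correction in [1, Theorem 3]. That theorem therefore holds unchanged for bounded lattice statistics. This answers the question of [1, Remark V] in the bounded case.

### B. Identical Agents

**Corollary 1.** *Assume A1–A4 and $\Phi<\infty$. Let the random functions $g_1,\dots,g_S$ be i.i.d., and let $A$ be doubly stochastic. Put $\mathcal R_k=\sum_{i\ge1}\sum_\ell[b_{k\ell}(i)-1/S]^2$. Then $\mathcal G=0$, and there are $c,C>0$, independent of $A$ and $k$, such that*

$$
c\,\mathcal R_k\le\liminf_{\mu\to0}\ln\frac{P_k}{P_{\rm c}}\le\limsup_{\mu\to0}\ln\frac{P_k}{P_{\rm c}}\le C\,\mathcal R_k.
$$

*If row $j$ of $A^i$ majorizes row $k$ for all $i\ge1$, then $\limsup P_k/P_j\le1$.*

*Proof:* The tilted means in (5) do not depend on $\ell$, and $Z\mathbb 1=0$. Hence $\mathcal G=0$.

Let $\psi_*(s)=\ln\mathbb E\,e^{s\lambda_0\cdot g_1(z_0,\xi)}$. Then $\psi_*(1/S)=0$ and $\mathcal L_k=\sum_{i,\ell}\psi_*(b_{k\ell}(i))$. On $\mathcal M$, the norm $|\lambda_0|$ is bounded away from zero and infinity (Appendix A). By A3, the same is true of $\psi_*''$ on $[0,1]$. Expand $\psi_*$ around $1/S$. The linear terms sum to zero, so $c\mathcal R_k\le\mathcal L_k\le C\mathcal R_k$.

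By convexity, majorization gives $\mathcal L_k\le\mathcal L_j$ on all of $\mathcal M$. Both claims now follow from (7). ∎

For symmetric $A$, one has $\mathcal R_k=[(I-A^2+\mathbb 1p)^{-1}]_{kk}-1$. Thus a single graph quantity controls the logarithmic loss, up to constants, in every problem covered by the corollary.

### C. Heterogeneous Agents

Take two agents and a symmetric $A$ with second eigenvalue $r\in(-1,1)$. Let $x_1,x_2$ be independent and uniform on $\{-1,1\}$. Fix $h(w)=w$ and $\gamma\in(0,1)$, and set

$$
g_1=x_1-w+e(w),\qquad g_2=x_2-w-e(w),
$$

where $e$ is smooth with compact support in $(0,\gamma)$. Assumptions A1–A4 hold with $\mathcal K=[-1,1]$. The centralized recursion is the linear detector of Section IV-A. Neither this recursion nor $\mathcal L_k$ depends on $e$.

Here $Z=\frac r{1-r}(I-\mathbb 1p)$. Write $\Phi(w)$ for the exponent at threshold $w$, so that $\lambda_t\,dt=\Phi''(z_t)\,dz_t$. Then (5) becomes

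$$
\mathcal G=\frac r{1-r}\int_0^\gamma e\,e'\,\Phi''\,dw=-\frac r{2(1-r)}\int_0^\gamma e^2\,\Phi'''\,dw.
$$

The function $\Phi'$ is the inverse of $s\mapsto\int_0^1\tanh(\tau s/2)\,d\tau$, which is increasing and has negative second derivative for $s>0$. Hence $\Phi'''>0$ on $(0,1)$.

For $r>0$, scaling $e$ makes $\lim P_k/P_{\rm c}$ arbitrarily small *for both agents*. For $r<0$, it makes the limit arbitrarily large. The updates are unchanged near both the equilibrium and the threshold, so no analysis confined to those two points can detect the effect. This is consistent with the lower bound of [9], whose benchmark is the optimal centralized classifier rather than the recursion (3).

## Appendix A

We collect some conventions and three lemmas. Translate the coordinates so that $w^\circ=0$, and put $t_n=\mu n$. Identify $\xi$ with the tuple of functions $(g_\ell(\cdot,\xi))_\ell$. By A1 and the Arzelà–Ascoli theorem, the support $\Xi$ of $\pi$ is then a compact metric space, and all derivatives of the $g_\ell$ are jointly continuous.

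We use the standard *averaging estimate*. Consider a recursion with increments $O(\mu)$ whose conditional means follow a Lipschitz vector field. Over $O(1/\mu)$ steps, it stays within any fixed distance of the associated differential equation, except with probability $e^{-c/\mu}$. This follows from the Azuma–Hoeffding and Gronwall inequalities.

The attraction in A2 is uniform on $\mathcal K$. Hence $w_0\to0$ in probability, and

$$
\text{the only solution of }\dot w=\bar g(w)\text{ that lies in }\mathcal K\text{ for all }t\le0\text{ is }w\equiv0.\tag{11}
$$

By A3, the relative entropy of the tilted law satisfies

$$
\mathrm{KL}(\pi_{w,\lambda}\|\pi)=\lambda\cdot H_\lambda-H=\int_0^1s\,\lambda^{\mathsf T}H_{\lambda\lambda}(w,s\lambda)\lambda\,ds\ge c\min(|\lambda|^2,1).\tag{12}
$$

Along (4) we have $|\dot\lambda|\le C|\lambda|$. With (12), this bounds $|\lambda_0|$ above on $\mathcal M$. It is also bounded away from zero, since a limit of error paths with $\lambda_0\to0$ would contradict (11). By A4, the same bounds hold for $\theta$.

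Run (2) and (3) with the same data. Cesàro averaging from the product of their invariant laws gives an invariant law for the pair with these marginals. We use the corresponding two-sided stationary process. Define

$$
\bar w_n=\sum_kp_kw_{k,n},\quad\zeta_{k,n}=\frac{w_{k,n}-\bar w_n}\mu,\quad Y_n=\frac{\bar w_n-w_n}\mu,\quad X=\frac{h(w_0)-\gamma}\mu.
$$

Iterating (2) gives

$$
\zeta_{k,n}=\sum_{i\ge1}\sum_\ell[b_{k\ell}(i)-p_\ell]\,g_\ell(w_{\ell,n-i},\xi_{n-i}),\qquad|\zeta_{k,n}|\le C.\tag{13}
$$

Introduce the sensitivities of $h(w_0)$ to earlier states:

$$
a_0=\nabla h(w_0),\qquad a_n=[I+\mu Dg(w_n,\xi_n)]^{\mathsf T}a_{n+1}.
$$

Over bounded rescaled times, the solution map of (3) has bounded first and second derivatives. Suppose that $\xi_n$, with $-T\le t_n<0$, is replaced by $\xi'$ and the later states are recomputed. Then all states and sensitivities change by $O(\mu)$, locally uniformly in rescaled time, and $X$ becomes

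$$
X'=X+a_{n+1}\cdot[g(w_n,\xi')-g(w_n,\xi_n)]+O(\mu).\tag{14}
$$

If $\xi'$ is an independent sample from $\pi$, exchanging it with $\xi_n$ preserves the joint law.

**Lemma 1.** *For every $M$ there is $R$ such that $\mathbb P[|Y_0|>R]\le e^{-M/\mu}$ for small $\mu$.*

*Proof.* By A2, there is $T$ such that the time-$T$ mean flow has Jacobian norm at most $1/8$ on $\mathcal K$. Let $F$ be the random map given by $\lceil T/\mu\rceil$ steps of (3), and let $\Lambda$ be its Lipschitz constant on $\mathcal K$. Always $\Lambda\le L$ for a constant $L\ge1$. Apply the averaging estimate to the state and its Jacobian, on a finite net of initial points. This gives $\mathbb P[\Lambda>1/4]\le e^{-c/\mu}$.

By (13), $\bar w_n$ satisfies (3) up to $O(\mu^2)$ per step. Thus one block of steps gives

$$
|Y_{\rm after}|\le\Lambda|Y_{\rm before}|+C,
$$

with $\Lambda$ independent of $Y_{\rm before}$. For $q=c/(\mu\ln4L)$ we have $\mathbb E\Lambda^q\le2\cdot4^{-q}\le2^{-q}$. Stationarity and Minkowski's inequality yield $\|Y_0\|_q\le2C$. Hence $\mathbb P[|Y_0|>R]\le(2C/R)^q$. ∎

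**Lemma 2.** *For every $M$ there are $\varepsilon,C>0$ such that, for each fixed $x$ and small $\mu$,*

$$
\mathbb P[X>x]\le C\,\mathbb P[X>x+\varepsilon]+e^{-M/\mu}.
$$

*Proof.* By boundedness and A3, there is $c_0>0$ such that, for all $w\in\mathcal K$ and all unit vectors $u$,

$$
\mathbb P\big[u\cdot(g(w,\xi)-\bar g(w))\le-c_0\big]\ge c_0.\tag{15}
$$

Work on the event $x<X\le x+1$. By A4, $|a_n|\ge ce^{-CT}$ for $-T\le t_n\le0$. Put $u_n=a_{n+1}/|a_{n+1}|$, and call $n$ *favorable* if

$$
u_n\cdot(g(w_n,\xi_n)-\bar g(w_n))\le-c_0/2.
$$

The pair $(w_n,u_n)$ moves by $O(\mu)$ per step. It is therefore uniformly close to one of finitely many deterministic paths, whose number does not depend on $\mu$. Apply (15) and Hoeffding's inequality to each of these paths. Except on an event of probability $C_Te^{-c_0^2T/(2\mu)}$, at least a fraction $c_0/2$ of the indices is favorable. Choose $T$ so that this probability is below $e^{-M/\mu}$.

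Now resample $\xi_n$ at a uniformly chosen index in this interval. If $n$ is favorable, then (14), together with (15) for $-u_n$, shows that $X'-X>\varepsilon$ with probability at least $c_0$. Here $\varepsilon\in(0,1)$ depends on $T$ but not on $x$ or $\mu$. Since $X'$ has the law of $X$,

$$
\mathbb P[X>x+\varepsilon]\ge\tfrac12c_0^2\big(\mathbb P[x<X\le x+\varepsilon]-e^{-M/\mu}\big).\qquad∎
$$

**Lemma 3.** *Let $\varphi$ solve $\dot\varphi=H_\lambda(\varphi,\alpha)$ on $(-\infty,0]$, with $\alpha$ piecewise continuous. Suppose that $\varphi_{-\infty}=0$, $h(\varphi_0)=\gamma$ and $\nabla h(\varphi_0)\cdot\dot\varphi_0>0$. Then*

$$
\liminf_{\mu\to0}\mu\ln P_{\rm c}\ge-I(\varphi),\qquad I(\varphi)\triangleq\int_{-\infty}^0[\alpha\cdot\dot\varphi-H(\varphi,\alpha)]\,dt.
$$

*Proof.* Replace the part before time $-T$ by the straight segment from $0$ to $\varphi_{-T}$, run in unit time. By A3 and the implicit function theorem, this segment is generated by a small $\alpha$, and its cost tends to zero as $T\to\infty$. Also prolong the path slightly, so that it ends in $\{h>\gamma\}$, and shift time so that it ends at $0$.

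Along the resulting finite path, draw the $\xi_n$ independently from $\pi_{\varphi_{t_n},\alpha_{t_n}}$. The initial state tends to $0$ in probability. By the law of large numbers, the iterates follow the path, and $\mu$ times the log-likelihood ratio converges to its cost. Changing measure proves the claim. ∎

Error paths satisfy these hypotheses, because $\lambda_0\cdot\dot z_0>0$ by (12). Thus $\liminf\mu\ln P_{\rm c}\ge-\Phi$.

## Appendix B

*Proof of Theorem 1.* Consider a sequence along which $-\mu\ln P_{\rm c}\to\Phi_*<\infty$. By Lemma 3, $\Phi_*\le\Phi$. If $\Phi<\infty$, every sequence has such a subsequence. If no such sequence exists, then $\Phi=\infty$ and there is nothing to prove.

**Step 1: a limiting measure.** Let $\omega_\mu$ consist of the linearly interpolated paths of $w_n$ and $a_n$ on $(-\infty,0]$, and of the measure

$$
Q(dt,d\xi,d\eta)=dt\;\delta_{\xi_n}(d\xi)\,\delta_{(\xi_{n-1},\xi_{n-2},\dots)}(d\eta),\qquad n=\lfloor t/\mu\rfloor.
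$$

With the locally uniform and vague topologies, $\omega_\mu$ ranges in a compact metric space $\Omega$.

Let $\sigma_\mu$ be the law of $(X,\omega_\mu)$ divided by $P_{\rm c}$. Regard it as a measure on $(-\infty,+\infty]\times\Omega$. Lemma 2, with $M>\Phi_*$, bounds its mass on each compact set $[-L,+\infty]\times\Omega$. Along a subsequence it converges vaguely to a measure $\sigma$ with $\sigma\{x\ge0\}\ge1$. Disintegrate

$$
\sigma(dx,d\omega)=m(d\omega)\,\sigma_\omega(dx),
$$

where each $\sigma_\omega$ is nonzero and finite on the sets $[-L,+\infty]$.

Write $\omega=(z,a,Q)$ and $Q=dt\,Q_t$. Passing to the limit in the recursions gives, $\sigma$-almost everywhere,

$$
\dot z_t=\int g(z_t,\xi)\,dQ_t,\qquad\dot a_t=-\Big(\int Dg(z_t,\xi)\,dQ_t\Big)^{\mathsf T}a_t,\qquad a_0=\nabla h(z_0).\tag{16}
$$

Also $h(z_0)\ge\gamma$, with equality when $x<\infty$. For almost every $t$, the coordinates $\xi,\eta_1,\eta_2,\dots$ have a common marginal $Q_t^0$ under $Q_t$.

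For continuous, compactly supported $f(t,\xi)$, consider the functional

$$
\int f\,dQ-\int\ln\mathbb E\,e^{f(t,\xi)}\,dt.
$$

By independence and Markov's inequality, it exceeds $\Phi_*+\delta$ with probability at most $e^{-(\Phi_*+\delta+o(1))/\mu}=o(P_{\rm c})$. Take the supremum over a countable dense family of $f$, and use the variational formula for relative entropy. We get, for $m$-almost every $\omega$,

$$
\int_{-\infty}^0\mathrm{KL}(Q_t^0\|\pi)\,dt\le\Phi_*.\tag{17}
$$

**Step 2: invariance under resampling.** Exchange $\xi_n$ with an independent $\xi'$, and average over $n$ against a compactly supported function of $t_n$. The exchange preserves the law and leaves $(\xi_{n-1},\xi_{n-2},\dots)$ fixed. It changes $\omega_\mu$ by $o(1)$ and changes $X$ according to (14).

Pass to the limit, using a countable dense family of test functions. For almost every $\omega$ and $t$, the measure $\sigma_\omega(dx)\,Q_t(d\xi,d\eta)\,\pi(d\xi')$ is then invariant under

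$$
(x,\xi,\eta,\xi')\mapsto\big(x+u(\xi')-u(\xi),\ \xi',\ \eta,\ \xi\big),\qquad u(\xi)\triangleq a_t\cdot g(z_t,\xi).
$$

For continuous $F$ with compact support in $(-\infty,+\infty]$, put $N_F(s)=\int F(x-s)\,\sigma_\omega(dx)$. Test the invariance against functions of the form $F(x-u(\xi))\chi(\xi,\eta)$. The result is

$$
N_F(u(\xi))\,Q_t(d\xi,d\eta)=\pi(d\xi)\otimes(\text{a measure in }\eta).\tag{18}
$$

First choose $F\ge0$ such that $N_F>0$ on the range of $u$. Then (18) shows that $\xi$ and $\eta$ are independent under $Q_t$. It also shows that $Q_t^0$ has a positive continuous density $q_t$ with respect to $\pi$. Returning to an arbitrary $F$, we find that

$$
q_t(\xi)\,N_F(u(\xi))\ \text{ is constant on }\Xi.\tag{19}
$$

**Step 3: identification of the limit.** Let $\mathbb G$ be the set of $s\in\mathbb R$ for which there is $\kappa(s)>0$ with $N_F(s)=\kappa(s)N_F(0)$ for all $F$. This is a closed subgroup of $\mathbb R$, and $\kappa$ is a continuous multiplicative function on it. Thus $\kappa(s)=e^{-\theta s}$ for some real $\theta=\theta(\omega)$, which does not depend on $t$.

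By (19), every difference $u(\xi')-u(\xi)$ belongs to $\mathbb G$, and $q_t$ is proportional to $e^{\theta u}$. With $\lambda_t=\theta a_t$, this says

$$
Q_t^0=\pi_{z_t,\lambda_t}.
$$

Equations (16) now become (4). By (12), (17) and $|\dot\lambda|\le C|\lambda|$, we have $\lambda_t\to0$ as $t\to-\infty$. Uniform attraction then gives $z_t\to0$.

If $\lambda_0=0$, then $\lambda\equiv0$, and (11) contradicts $h(z_0)\ge\gamma$. Hence $\theta\ne0$, and $a_t\neq0$ for all $t$, while $a_t\to0$. By A3, $\mathbb G$ contains arbitrarily small nonzero numbers, so $\mathbb G=\mathbb R$.

Consequently $\sigma_\omega((x,+\infty])$ is proportional to $e^{-\theta x}$. This forces $\theta>0$ and excludes an atom at $+\infty$, so $h(z_0)=\gamma$. After normalization,

$$
\sigma(dx,d\omega)=\theta e^{-\theta x}dx\;m(d\omega).\tag{20}
$$

Since $\sigma\{x=0\}=0$, the measure $m$ has mass one. It is the limit law of $\omega_\mu$ conditioned on $X>0$.

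We have shown that $m$-almost every $(z,\lambda)$ is an error path. By (17) its cost is at most $\Phi_*\le\Phi$. Hence $\Phi_*=\Phi$, and $m$ is carried by $\mathcal M$. This proves the claim about the exponent. So far only the centralized recursion has been used.

**Step 4: the displacement of the network.** Fix $R$ from Lemma 1 with $M>\Phi$. Taylor expansion gives

$$
Y_{n+1}=[I+\mu Dg(w_n,\xi_n)]Y_n+\mu\sum_kp_kDg_k(w_n,\xi_n)\zeta_{k,n}+O\big(\mu^2(1+|Y_n|)^2\big).
$$

Let $n_T=-\lfloor T/\mu\rfloor$. Outside an event of probability $o(P_{\rm c})$, both $|Y_{n_T}|$ and $|Y_0|$ are at most $R$. Gronwall's inequality then bounds $Y_n$ in between. Multiplying by $a_{n+1}$ and telescoping,

$$
V\triangleq a_0\cdot Y_0=a_{n_T}\cdot Y_{n_T}+\mu\sum_{n=n_T}^{-1}\sum_kp_k\,a_{n+1}^{\mathsf T}Dg_k(w_n,\xi_n)\zeta_{k,n}+O(\mu).
$$

Insert (13), truncated at lag $j$. In any joint limit of $(X,\omega_\mu,V)$, the variable $V$ differs by at most $R|a_{-T}|+C_T\rho^j$ from the continuous functional

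$$
\sum_{i\le j}\sum_{k,\ell}p_k[b_{k\ell}(i)-p_\ell]\int_{-T}^0\!\!\int a_t^{\mathsf T}Dg_k(z_t,\xi)\,g_\ell(z_t,\eta_i)\,dQ_t\,dt.
$$

Under $Q_t$, the variables $\xi$ and $\eta_i$ are independent with law $\pi_{z_t,\lambda_t}$. Let $j\to\infty$ and then $T\to\infty$. In the limit measure, therefore,

$$
V=\mathcal G/\theta.\tag{21}
$$

**Step 5: the individual agents.** Put $X_k=(h(w_{k,0})-\gamma)/\mu$. On $|Y_0|\le R$,

$$
X_k=X+V+\nabla h(w_0)\cdot\zeta_{k,0}+O(\mu).
$$

In particular $|X_k-X|\le C$ on this event. Repeated use of Lemma 2 proves part *i)*.

Fix $j$, and let $(X^{(j)},\omega^{(j)}_\mu)$ be the pair $(X,\omega_\mu)$ computed $j$ steps earlier. It has the same law as $(X,\omega_\mu)$ and is independent of $\xi_{-1},\dots,\xi_{-j}$. The distance between $\omega_\mu^{(j)}$ and $\omega_\mu$ tends to zero. By (3) and (13),

$$
X_k=X^{(j)}+V+\sum_{i\le j}\sum_\ell b_{k\ell}(i)\,\nabla h(w_{-j})\cdot g_\ell(w_{-j},\xi_{-i})+O(\rho^j)+o(1).
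$$

Apply (20) and (21), and integrate over $x$. Up to a factor between $e^{-C\rho^j}$ and $e^{C\rho^j}$, every limit point of $P_{\mathcal T}/P_{\rm c}$ along our subsequence equals

$$
\int e^{\mathcal G}\,\mathbb E\exp\Big(\min_{k\in\mathcal T}\sum_{i\le j}\sum_\ell b_{k\ell}(i)\,\lambda_0\cdot g_\ell(z_0,\xi_{-i})\Big)\,dm.
$$

Write $b_{k\ell}(i)=p_\ell+[b_{k\ell}(i)-p_\ell]$. Since $H(z_0,\lambda_0)=0$, the terms with $p_\ell$ form exactly the density of $\pi_{z_0,\lambda_0}^{\otimes j}$. Letting $j\to\infty$ gives (7). ∎

## Appendix C

*Proof of Theorem 2.* By Theorem 1 it suffices to evaluate $P_{\rm c}$. We first compute a Laplace integral, and then prove a local limit theorem under the associated weight. Let

$$
f_K=\theta(h-\gamma)-\tfrac K2(h-\gamma)^2,\qquad J_K=\Pi_0-\nabla^2f_K(z_0).
$$

By regularity, $J_K$ is positive definite for large $K$, and

$$
\det J_K/K\to|\nabla h(z_0)|^2\Delta\qquad(K\to\infty).\tag{22}
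$$

Fix such a $K$.

**Step 1: an approximate martingale.** Let $M_t=H_{\lambda w}+H_{\lambda\lambda}\Pi_t$, and solve backward in time

$$
\dot\Gamma=M\Gamma+\Gamma M^{\mathsf T}-H_{\lambda\lambda},\qquad\Gamma_0=J_K^{-1}.
$$

Variation of constants shows that $\Gamma_t$ is positive definite. By (8), $M_{-\infty}=-\Sigma D\bar g(0)^{\mathsf T}\Sigma^{-1}$, so $\Gamma_t\to\Sigma$ exponentially as $t\to-\infty$.

The matrix $B_t=\Pi_t-\Gamma_t^{-1}$ therefore tends to zero exponentially. It solves the differential equation in (9), with $B_0=\nabla^2f_K(z_0)$. Subtracting the equations for $\Pi$ and $B$ gives

$$
\frac d{dt}\ln\det(\Pi-B)=-2\operatorname{tr}H_{\lambda w}-\operatorname{tr}[H_{\lambda\lambda}(\Pi+B)].\tag{23}
$$

Define

$$
\Theta(t,w)=\int_{-\infty}^t\lambda_s\cdot\dot z_s\,ds+\lambda_t\cdot(w-z_t)+\tfrac12(w-z_t)^{\mathsf T}B_t(w-z_t).
$$

On $\mathcal K$, this function and its derivatives are $O(e^{\kappa t})$ for some $\kappa>0$. The identity $H(z_t,\lambda_t)=0$, equations (4), and the equation for $B$ cancel the terms of orders zero, one and two in

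$$
\partial_t\Theta+H(w,\nabla\Theta)=O(e^{\kappa t}|w-z_t|^3).\tag{24}
$$

The factor $e^{\kappa t}$ is present because $H(w,0)\equiv0$.

Let $N=\lceil\mu^{-3}\rceil$ and $d_n=w_n-z_{t_n}$. Define a law $\hat{\mathbb P}$ by giving $\xi_n$, for $-N\le n<0$, the conditional density

$$
\exp\big(\mu^{-1}[\Theta(t_{n+1},w_{n+1})-\Theta(t_n,w_n)]-r_n\big),
$$

where $r_n$ is the normalizing constant. The difference quotient in the exponent equals

$$
\partial_t\Theta+\nabla\Theta\cdot g+\mu\big(\tfrac12\partial_t^2\Theta+\nabla\partial_t\Theta\cdot g+\tfrac12g^{\mathsf T}Bg\big)+O(\mu^2e^{\kappa t_n}).
$$

At $w=z_t$ we have $\nabla\partial_t\Theta=\dot\lambda-B\dot z$ and $\partial_t^2\Theta=-(\dot\lambda-B\dot z)\cdot\dot z$. There, $g$ has tilted mean $\dot z$ and tilted covariance $H_{\lambda\lambda}$. With (24), this yields

$$
r_n=\mu\beta(t_n)+O\big(e^{\kappa t_n}(|d_n|^3+\mu|d_n|+\mu^2)\big),\qquad\beta=\tfrac12\dot\lambda\cdot\dot z+\tfrac12\operatorname{tr}(BH_{\lambda\lambda}).
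$$

Consequently $e^{(\Phi+f_K(w_0))/\mu}\,d\mathbb P=e^{\mathcal E}\,d\hat{\mathbb P}$, where

$$
\mathcal E=\int_{-\infty}^0\beta\,dt+o(1)+O\Big(\frac{|d_0|^3}\mu+\sum_ne^{\kappa t_n}(|d_n|^3+\mu|d_n|)\Big).\tag{25}
$$

**Step 2: the Laplace integral.** We claim that, for some $\varepsilon>0$,

$$
\hat{\mathbb E}\,e^{\varepsilon|d_n|^2/\mu}\le C\qquad(-N/2\le n\le0).\tag{26}
$$

Let $\mathcal V(w)$ be the integral of the squared norm of the mean flow from $w$ over a sufficiently long fixed time. On a neighborhood of $\mathcal K$, A2 gives

$$
c|w|^2\le\mathcal V(w)\le C|w|^2,\qquad|\nabla\mathcal V(w)|\le C|w|,\qquad\bar g(w)\cdot\nabla\mathcal V(w)\le-|w|^2/2.
$$

Under $\hat{\mathbb P}$, the increments of $d_n$ are $O(\mu)$, with conditional mean $\mu[\bar g(d_n)+O(e^{\kappa t_n}|d_n|+\mu)]$. Set $W_n=e^{\varepsilon\mathcal V(d_n)/\mu}$. For small $\varepsilon$, and for $t_n\le-T_0$ with $T_0$ large, Hoeffding's lemma gives

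$$
\hat{\mathbb E}[W_{n+1}\mid w_n]\le W_ne^{-\varepsilon|d_n|^2/4+C\varepsilon\mu}\le e^{-\varepsilon\mu}W_n+C'\mu.
$$

For the last inequality, distinguish whether $|d_n|^2$ exceeds $4(C+1)\mu$. Since $W_{-N}\le e^{C/\mu}$, iteration proves (26) up to time $-T_0$. On $[-T_0,0]$, the Gronwall and maximal Azuma–Hoeffding inequalities extend it, with a smaller $\varepsilon$.

Choose $\delta$ small, and then $T$ with $e^{-\kappa T/2}\operatorname{diam}\mathcal K\le\delta$. Define the tube

$$
\mathcal A=\{|d_n|\le\delta\ \text{ for }-T\le t_n\le0\}.
$$

On $\mathcal A$,

$$
\mathcal E\le C+C\delta\Big(\frac{|d_0|^2}\mu+\sum_{n\ge-N/2}\mu e^{\kappa t_n/2}\frac{|d_n|^2}\mu\Big).
$$

The weights have a bounded sum. For small $\delta$, Jensen's inequality and (26) therefore give

$$
\hat{\mathbb E}[e^{2\mathcal E};\mathcal A]\le C.\tag{27}
$$

By (25) and (26), $\mathcal E\to\int\beta$ in probability and $\hat{\mathbb P}[\mathcal A]\to1$. Using (23) to evaluate $\int\beta$, we obtain

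$$
\mathbb E\big[e^{(\Phi+f_K(w_0))/\mu};\mathcal A\big]\longrightarrow\frac{\mathcal C}{\sqrt{\det J_K}}.\tag{28}
$$

The limit holds on the same tube for every larger $K$. Indeed, $f_K$ decreases with $K$, and by (26) and (27), shrinking the tube changes the expectation by $o(1)$.

**Step 3: a Fourier bound.** Let $\nu_\mu$ be the finite measure describing $X$ under the weight in (28), and let $\hat\nu_\mu$ be its Fourier transform. We show that, for every fixed $U$,

$$
|\hat\nu_\mu(u)|\le C_U\,\mu/u^2\qquad(0<|u|\le U).\tag{29}
$$

Choose $T_1>T+1$ so large that $a^*=\lambda_{-T_1}/\theta$ satisfies $8U|a^*|\sup|g|\le1$. Consider the block of $n_b=\lfloor\varepsilon_1/\mu\rfloor$ samples starting at time $-T_1$. Here $\varepsilon_1$ is small, and the constants below do not depend on it until it is fixed. Altering the whole block changes states and sensitivities on $[-T_1,0]$ by $O(\varepsilon_1)$.

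Form a reference trajectory by replacing every sample of the block with one fixed value. Let $\mathcal B$ be the event that this trajectory stays within $\delta/2$ of $z$ on $[-T,0]$, and that its sensitivity at time $-T_1$ is within $|a^*|/2$ of $a^*$. This event does not depend on the block.

For small $\varepsilon_1$ we have $\mathcal B\subset\mathcal A$. By (26) and the averaging estimate applied to the Jacobian, $\hat{\mathbb P}[\mathcal B^c]\le e^{-c/\mu}$. By (27), replacing $\mathcal A$ with $\mathcal B$ causes an exponentially small error.

On $\mathcal B$, condition on the state before the block and on the samples after it. Let $\mathsf E$ be expectation for the block under the normalized weight $e^{f_K(w_0)/\mu}$. Write $\partial_i$ for the change caused by replacing sample $i$.

Both $X$ and $f_K(w_0)/\mu$ have first differences $O(1)$ and mixed second differences $O(\mu)$. Thus each sample has a conditional density bounded above and below. Altering another sample changes this conditional law by $O(\mu)$ in total variation.

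We use the following consequence of Föllmer's covariance estimate [22]. If, for a law with positive density on $n_b$ coordinates, each such change is at most $1/(2n_b)$, then

$$
\operatorname{Var}F\le\sum_i\sup|\partial_iF|^2\tag{30}
$$

for bounded real $F$. The hypothesis holds for small $\varepsilon_1$.

Let $\mathsf E_i$ average over a replacement of sample $i$ drawn from its conditional law. Put

$$
\chi=e^{\mathrm iuX},\qquad\Psi=\sum_i\big(1-\mathsf E_i\,e^{\mathrm iu\partial_iX}\big),\qquad\tau=\mathsf E\Psi,\qquad F=\Psi-\tau.
$$

By (14) and the choice of $T_1$, we have $|u\partial_iX|\le1$. By A3 and the lower bound on the conditional densities, $\mathsf E\mathsf E_i(\partial_iX)^2\ge c$ when $\varepsilon_1$ is small. Hence $\operatorname{Re}\tau\ge cn_bu^2$.

The difference bounds give $|\partial_iF|\le C|u|$. Applying (30) to the real and imaginary parts, $\mathsf E|F|^2\le Cn_bu^2$.

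The operator $\sum_i(I-\mathsf E_i)$ is symmetric, annihilates constants, and maps $\chi$ to $\Psi\chi$. It follows that

$$
\tau\,\mathsf E\chi=-\mathsf E[F\chi],\qquad\tau\,\mathsf E[F\chi]=\tfrac12\sum_i\mathsf E\mathsf E_i[\partial_iF\,\partial_i\chi]-\mathsf E[F^2\chi].
$$

The last right-hand side is $O(n_bu^2)$. Therefore $|\mathsf E\chi|\le C/(n_bu^2)$. Integrating over the conditioning proves (29).

**Step 4: conclusion.** By (26) and (27), the images of $\nu_\mu$ under $x\mapsto\sqrt\mu\,x$ are tight. By (29), every subsequential limit has an integrable Fourier transform, and hence a bounded continuous density $\varrho$. For $K'>K$, (28) gives

$$
\int e^{-(K'-K)y^2/2}\varrho(y)\,dy=\frac{\mathcal C}{\sqrt{\det J_{K'}}}.
$$

Letting $K'\to\infty$ and using (22), we find

$$
\varrho(0)=\frac{\mathcal C}{|\nabla h(z_0)|\sqrt{2\pi\Delta}},
$$

which does not depend on the subsequence.

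Let $F$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (29) and dominated convergence give

$$
\mu^{-1/2}\int F\,d\nu_\mu\to\varrho(0)\int F\,dx.
$$

Convergence for this class of functions implies vague convergence [23, Ch. 10]. Applying the same Fourier bound to translates of a Fejér kernel shows that $\mu^{-1/2}\nu_\mu$ is uniformly bounded on unit intervals.

Finally,

$$
\mathbb P[X>0,\mathcal A]=e^{-\Phi/\mu}\int_{(0,\infty)}e^{-\theta x+K\mu x^2/2}\,\nu_\mu(dx)\sim\frac{\sqrt\mu\,\varrho(0)}\theta\,e^{-\Phi/\mu}.
$$

Here we used that, for small $\delta$, the integrand is at most $e^{-\theta x/2}$ on the support of $\nu_\mu$. Since $\mathcal M$ has one element, Step 3 of Appendix B gives $\mathbb P[\mathcal A\mid X>0]\to1$. This proves (10). ∎

## Appendix D

*Proof of Theorem 3.* On $\mathcal U$ minus the equilibrium we have $\lambda\ne0$, because no nonconstant orbit of the mean flow tends to $w^\circ$ in backward time. Consider the smooth map between $d$-dimensional manifolds

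$$
(z,\lambda)\mapsto(v,\gamma)=\Big(\frac\lambda{|\lambda|},\frac{\lambda\cdot z}{|\lambda|}\Big).\tag{31}
$$

The preimages of $(v,\gamma)$ include the endpoints of all error paths for that test. By Sard's theorem, almost every $(v,\gamma)$ is a regular value.

**Uniqueness.** The regular points are covered by countably many open sets on which (31) is a diffeomorphism. On each of them the cost is a smooth function of $(v,\gamma)$. By the first-variation formula and $H=0$, its differential is

$$
\lambda\cdot dz=\theta\,(d\gamma-z\cdot dv).
$$

Together with $v\cdot z=\gamma$, this differential determines $(z,\lambda)$. Distinct preimages therefore give distinct differentials, and their costs can agree only on a hypersurface. Outside a null set, $\mathcal M$ has at most one element. By Theorem 1 it has exactly one when $\Phi<\infty$.

**Nondegeneracy.** Fix such a regular value. Let $x_t$ be continuous and piecewise smooth, with $x$ and $\dot x$ decaying exponentially and $v\cdot x_0=0$. For small $\epsilon$, the path $z+\epsilon x$ satisfies the hypotheses of Lemma 3, by the implicit function theorem. Theorem 1 gives $I(z+\epsilon x)\ge\Phi=I(z)$. The second variation is thus nonnegative:

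$$
\mathcal Q(x,x)=\int_{-\infty}^0\Big[(\dot x-H_{\lambda w}x)^{\mathsf T}H_{\lambda\lambda}^{-1}(\dot x-H_{\lambda w}x)-x^{\mathsf T}H_{ww}x\Big]dt\ge0.
$$

Let $(x,y)$ be a nonzero solution of the linearization of (4) that is tangent to $\mathcal U$. For any variation $x'$, integration by parts shows that the contribution of $(-\infty,s]$ to $\mathcal Q(x,x')$ is $y_s\cdot x'_s$.

Suppose that $x_s=0$ for some $s\le0$. Truncating $x$ at $s$ gives a null vector of the nonnegative form $\mathcal Q$. Hence $y_s\cdot x'_s=0$ for every admissible $x'$.

* If $s<0$, then $y_s=0$, so the solution is zero, a contradiction.
* If $s=0$, then $y_0$ is parallel to $v$. Thus $(x_0,y_0)$ lies in the kernel of the differential of (31), again a contradiction.

The tangent space is therefore a graph at all times, and $\Pi_t$ exists on $(-\infty,0]$.

For $x_0\perp v$, the corresponding solution gives $x_0^{\mathsf T}\Pi_0x_0=\mathcal Q(x,x)\ge0$. If equality held with $x_0\ne0$, then $\Pi_0x_0$ would be parallel to $v$. This would again give a nonzero vector in the kernel of the differential of (31). The test is therefore regular.

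**The scalar case.** For $d=1$, (12) gives $\lambda\dot z>0$ on both branches of $\mathcal U$. Each branch is thus a graph over an interval on its own side of $w^\circ$. A test has at most one error path, and $\Pi=\dot\lambda/\dot z$ is finite along it. The condition on $v^\perp$ is vacuous. ∎
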